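# Estimation of two high-dimensional covariance matrices beyond the equivariant optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_1,S_2$ be independent $p\times p$ sample covariance matrices with $n_1,n_2$ degrees of freedom and population counterparts $\Sigma_1,\Sigma_2$. Wen (2018) found an estimator of $(\Sigma_1,\Sigma_2)$ that minimizes the limiting Stein loss in a class of equivariant estimators when $p/n_1\to c_1<1$ and $p/n_2\to c_2\neq1$. This article goes below that minimum, in a larger range. We assume that the data are linear images of iid variables with eight moments, that the eigenvalues of $\Sigma_2\Sigma_1^{-1}$ lie in a known interval $[1/\kappa,\kappa]$, and that $p/n_i\to c_i\in(0,\infty)$ with $p/(n_1+n_2)\to\gamma<1$. Both sample covariance matrices may be singular. We estimate the spectrum of $\Sigma_2\Sigma_1^{-1}$ consistently. We then give an explicit estimator of the pair whose loss is asymptotically smaller, by at least $\gamma^2/\{6(\kappa+\gamma\sqrt\kappa)\}$, than that of every equivariant estimator, even one chosen with knowledge of $\Sigma_1,\Sigma_2$. For Gaussian data and fixed $\kappa$, no uniform reduction of the risk can be of larger order than $\gamma^2$, and no estimator has bounded risk when $p>n_1+n_2$. For Gaussian data we also show, nonconstructively, that one estimator is asymptotically minimax among all estimators on every neighborhood of every spectrum in $[1/\kappa,\kappa]$.

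*Keywords:* Covariance matrix estimation, Equivariance, High-dimensional asymptotics, Random matrix theory, Spectrum estimation, Two-sample problem.

## 1. Introduction

Many multivariate procedures need estimates of the covariance matrices of two populations. Sample covariance matrices serve poorly when the dimension is comparable with the sample sizes, and it pays to shrink their eigenvalues. For one population this idea goes back to Stein [15], and random matrix theory has turned it into asymptotically optimal procedures; see [8–10].

For two populations, Loh [12] studied the estimators that are equivariant under all invertible linear maps of the data, with the loss

$$L(\hat\Sigma_1,\hat\Sigma_2)=\frac1p\sum_{i=1}^2\{\operatorname{tr}(\Sigma_i^{-1}\hat\Sigma_i)-\ln\det(\Sigma_i^{-1}\hat\Sigma_i)-p\}.\tag{1}$$

Theorem 8 of Wen [17] gives an estimator that minimizes the limiting loss among equivariant estimators whose shrinkage functions converge uniformly to continuous limits. It requires twelve moments, $p/n_1\to c_1<1$ and $p/n_2\to c_2\ne1$. It also requires that the spectrum of $\Sigma_2\Sigma_1^{-1}$ have a limiting distribution and stay in a compact subset of $(0,\infty)$.

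We know of no stronger optimality result for this problem. Related work treats functionals of the ratio [4], the sample spectrum for equal populations when $p<n_1+n_2$ [1], and rotation equivariant shrinkage of variance components [18].

Write $N=n_1+n_2$, $w_i=n_i/N$ and $c=p/N$. Our asymptotic results use three assumptions.

**Assumption 1.** The data are $Z_i=M_iX_i$, $i=1,2$, where $M_i$ is a nonrandom invertible $p\times p$ matrix with $M_iM_i^\top=\Sigma_i$. The $p\times n_i$ matrices $X_1,X_2$ are independent. Each has iid entries from a fixed law with mean 0, variance 1 and finite eighth moment. We put $S_i=Z_iZ_i^\top/n_i$.

**Assumption 2.** As $p\to\infty$, $p/n_i\to c_i\in(0,\infty)$ and $c\to\gamma=c_1c_2/(c_1+c_2)<1$.

**Assumption 3.** The eigenvalues $d_1\le\dots\le d_p$ of $\Sigma_2\Sigma_1^{-1}$ lie in $K=[1/\kappa,\kappa]$, where $\kappa\ge1$ is known. Their empirical distribution $D_p$ need not converge.

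Under these assumptions our main result, Theorem 2, strengthens Theorem 8 of [17] in three ways.

- The range becomes $\gamma<1$, which includes $c_1\ge1$ and $c_2=1$.
- The competitors are all equivariant estimators, with no regularity condition, and they may use the true parameters.
- The equivariant optimum is beaten by a margin that does not vanish.

The gain comes from the phenomenon of James and Stein [6], who improved on the multiples of one sample covariance matrix by reweighting its Cholesky factor. We borrow their weights. With two samples the equivariant class is infinite dimensional and its best member depends on the unknown spectrum. The new observation is that this member satisfies a balance equation, and that a single Cholesky correction improves every balanced estimator.

Section 2 collects random matrix estimates. Section 3 treats the spectrum. Section 4 constructs the estimator of the pair and, for Gaussian data, shows how much more can be gained. Proofs are in the Appendix.

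Throughout, $\|\cdot\|$ is the spectral or Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, $\langle B\rangle=N^{-1}\operatorname{tr}B$, and $W_1$ is the Wasserstein distance. Constants $C$ depend only on $\kappa,c_1,c_2$ and the entry laws. Covariance estimators take positive definite values. They may be defined arbitrarily where a formula breaks down, which almost surely happens for finitely many $p$ only.

## 2. Some preliminary results

### 2.1. Simultaneous diagonalization

Put $V_i=w_iS_i$ and $V=V_1+V_2$. If $V$ is invertible, there are an invertible $G$ and $F=\operatorname{diag}(f_1,\dots,f_p)$, with $0\le f_1\le\dots\le f_p\le1$, such that

$$V_1=G(I-F)G^\top,\qquad V_2=GFG^\top.$$

The diagonalization in [17] differs only in the scale of the columns of $G$. Let $J_0=\{k:f_k=0\}$ and $J_1=\{k:f_k=1\}$, and let $J$ contain the other indices. For $t\in\mathbb C\setminus(-\infty,0]$ define

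$$R_t=(V_1+tV_2)^{-1},\quad \rho_t=(I-F)(I-F+tF)^{-1},\quad\sigma_t=I-\rho_t,\quad s_t=\langle\rho_t\rangle.$$

Then $V_1R_t=G\rho_tG^{-1}$ and $tV_2R_t=G\sigma_tG^{-1}$.

### 2.2. Leave-one-out estimates

The losses of the estimators in Sections 4.2 and 4.3, and the matrix $F$, are unchanged when data and parameters are transformed by a lower triangular matrix with positive diagonal. In the lemmas and the asymptotic proofs we therefore take $\Sigma_1=I$. The lemmas use only that both $\Sigma_i$ then have eigenvalues in $K$, so they remain true with the samples exchanged.

Let $y_1,\dots,y_N$ be the columns of $(Z_1,Z_2)/\sqrt N$. Let $I_i$ index sample $i$, and let $i(j)$ be the sample containing $j$. A superscript $(j)$ means that $y_j$ has been removed.

**Lemma 1.** *Under Assumptions 1–3, almost surely for large $p$, $C^{-1}I\preceq V^{(j)}\preceq V\preceq CI$ for all $j$.*

**Lemma 2.** *Under Assumptions 1–3, let the complex matrix $B_j$ be independent of $y_j$; it may depend on a further parameter. Put*

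$$\varepsilon_j=|y_j^\top B_jy_j-\langle B_j\Sigma_{i(j)}\rangle|/\|B_j\|,$$

*with $\varepsilon_j=0$ if $B_j$ is zero or undefined. Any average of the $\varepsilon_j$ over $j$ and the parameter, with nonrandom probability weights, is at most $p^{-1/5}$ almost surely for large $p$.*

Put $U=F^{1/2}G^\top\Sigma_2^{-1}GF^{1/2}$ and $q_t=\max_{0\le f\le1}(1+|t|)/|1-f+tf|$.

**Lemma 3.** *Let $q=\max(q_t,q_{t'})$. On the event of Lemma 1,*

$$\langle U\rho_t\rangle=s_t(w_2-c+s_t)+O(q^2\varepsilon),\tag{2}$$

$$\langle U\sigma_{t'}U\rho_t\rangle=(w_2-c+s_t+s_{t'})\langle U\sigma_{t'}\rho_t\rangle+\langle\sigma_{t'}\rangle\langle U\rho_t\rangle+O(q^3\varepsilon).\tag{3}$$

*Here $\varepsilon=\varepsilon(t,t')$ is $1/p$ plus four averages over $j$ of the kind in Lemma 2.*

Relation (2) is a finite-$p$ counterpart of Lemma 3 in [17], in the manner of Ledoit and Péché [8]. Relation (3) controls individual diagonal entries of $U$. Products of resolvents serve the same purpose in Lin and Pan [11], for one sample with all moments and a regular limiting spectrum.

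## 3. Consistent estimation of the population eigenvalues

We follow the minimum distance approach of El Karoui [5] and Wen [17], using an equation in which neither $S_i$ is inverted. For $t\in[1,2]$ and a distribution $\mu$ on $K$, put

$$\vartheta_t=t\,\frac{w_2-c+s_t}{w_1-s_t},\qquad \Delta(\mu)=\int_1^2\Big|\,c\int\frac{d\mu(x)}{1+\vartheta_tx}-s_t\Big|\,dt.$$

Let $\hat D$ be a distribution on $K$ with $\Delta(\hat D)\le\inf\Delta+p^{-1/2}$. After discretizing $x$ and $t$ with mesh $1/p$, this is a linear program. Let $\hat d_k=p\int_{(k-1)/p}^{k/p}\hat D^{-1}(u)\,du$, where $\hat D^{-1}$ is the quantile function.

**Theorem 1.** *Under Assumptions 1–3,*

$$p^{-1}\sum_k|\hat d_k-d_k|\le W_1(\hat D,D_p)\to0\quad\text{almost surely.}$$

## 4. Estimation of $(\Sigma_1,\Sigma_2)$

### 4.1. Equivariant estimators and the oracle

An estimator is equivariant if replacing each $S_i$ by $BS_iB^\top$, with $B$ invertible, replaces each $\hat\Sigma_i$ by $B\hat\Sigma_iB^\top$. It then has the form

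$$\hat\Sigma_1=G\operatorname{diag}(\psi_k)G^\top,\qquad\hat\Sigma_2=G\operatorname{diag}(\phi_k)G^\top,\tag{4}$$

with equal entries at equal values of $f_k$; see [12, 17]. Indeed, $G^{-1}\hat\Sigma_iG^{-\top}$ must commute with every orthogonal matrix that commutes with $F$.

Put $a_k=(G^\top\Sigma_1^{-1}G)_{kk}$ and $b_k=(G^\top\Sigma_2^{-1}G)_{kk}$. Assumption 3 gives $a_k/b_k\in K$. Let $\bar a_k,\bar b_k$ equal $a_k,b_k$ on $J$, and equal their block averages on $J_0$ and on $J_1$.

Let $L^{\rm or}$ be the loss of (4) with $\psi_k=1/\bar a_k$ and $\phi_k=1/\bar b_k$. With $h(x)=x-1-\ln x\ge0$, every equivariant estimator satisfies

$$L(\hat\Sigma_1,\hat\Sigma_2)-L^{\rm or}=\frac1p\sum_k\{h(\psi_k\bar a_k)+h(\phi_k\bar b_k)\}\ge0.\tag{5}$$

This holds for each realization of the data, even if $\psi_k,\phi_k$ depend on $\Sigma_1,\Sigma_2$. We call (4) *balanced* if

$$(1-f_k)/\psi_k+f_k/\phi_k=1\quad\text{for all }k.$$

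### 4.2. A bona fide equivariant estimator

Fix a nonrandom bandwidth $\eta$ with $p^{-1/25}\le\eta\to0$, and set

$$\hat u_k=w_2-c+\frac2N\sum_{l=1}^p(1-f_l)\Big\{1+\frac{f_l(f_k-f_l)}{(f_k-f_l)^2+4\eta^2}\Big\}.$$

This is a smoothed form of Loh's formula. Such smoothing was proposed for one sample in [3, 10]. For $k\in J$, let $\check u_k$ be the point nearest to $\hat u_k$ in the interval $\{f_k/(f_k+(1-f_k)r):r\in K\}$, and put

$$\hat a_k=(1-\check u_k)/(1-f_k),\qquad\hat b_k=\check u_k/f_k.$$

Put $\hat a_k=1$ on $J_0$ and $\hat b_k=1$ on $J_1$. Finally, $\hat b_k$ on $J_0$ and $\hat a_k$ on $J_1$ are the points of $K$ nearest, respectively, to

$$\frac{p\{w_2+w_1\int x^{-1}d\hat D(x)\}-\sum_{l\notin J_0}\hat b_l}{|J_0|},\qquad\frac{p\{w_1+w_2\int x\,d\hat D(x)\}-\sum_{l\notin J_1}\hat a_l}{|J_1|}.\tag{6}$$

Thus $\hat D$ is needed only when some $S_i$ is singular.

From now on, $(\hat\Sigma_1,\hat\Sigma_2)$ denotes (4) with $\psi_k=1/\hat a_k$ and $\phi_k=1/\hat b_k$. It is balanced, and $\hat a_k,\hat b_k\in K$.

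**Proposition 1.** *Under Assumptions 1–3, $L(\hat\Sigma_1,\hat\Sigma_2)-L^{\rm or}\to0$ almost surely.*

### 4.3. The corrected estimator

Let $V=TT^\top$ be the Cholesky decomposition, with $T$ lower triangular. Put $\lambda_k=(p+1-2k)/p$, $\Lambda=\operatorname{diag}(\lambda_k)$ and $\zeta=p^{-1}\sum_k\lambda_k^2=(1-p^{-2})/3$. Define

$$A=T\Lambda T^{-1},\qquad\Xi_i=\tfrac12(AV_i+V_iA^\top),\qquad H_i=\hat\Sigma_i^{-1/2}\Xi_i\hat\Sigma_i^{-1/2},$$

$$\Gamma(\tau)=\tau c\zeta+\frac1p\sum_{i=1}^2\ln\det(I-\tau H_i).$$

Let $\hat\tau$ maximize this observable concave function over those $\tau\in[0,1]$ for which both $I-\tau H_i$ are positive definite. Our estimator is

$$\tilde\Sigma_i=\hat\Sigma_i-\hat\tau\,\Xi_i,\qquad i=1,2.\tag{7}$$

**Theorem 2.** *Under Assumptions 1–3, almost surely,*

$$L(\tilde\Sigma_1,\tilde\Sigma_2)=L^{\rm or}-\Gamma(\hat\tau)+o(1),\qquad\Gamma(\hat\tau)\ge g_p:=\frac{(1-p^{-2})\,c^2}{6(\kappa+c\sqrt\kappa)}.$$

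*Hence, for every sequence $(\Sigma_1^{\rm eq},\Sigma_2^{\rm eq})$ of equivariant estimators, which may depend on the true parameters,*

$$\limsup_{p\to\infty}\{L(\tilde\Sigma_1,\tilde\Sigma_2)-L(\Sigma_1^{\rm eq},\Sigma_2^{\rm eq})\}\le-\frac{\gamma^2}{6(\kappa+\gamma\sqrt\kappa)}\quad\text{almost surely.}$$

### 4.4. Comparison with other estimators

#### 4.4.1. Compared to Wen's estimator

The assumptions of [17] imply ours once $K$ contains the interval used there. Wherever Theorem 8 of [17] applies, (7) therefore improves on its optimal limiting loss by at least the margin in Theorem 2. There is no contradiction, because (7) is equivariant only under lower triangular matrices. Any fixed ordering of the coordinates may be used.

#### 4.4.2. Minimaxity

In the rest of Section 4 the data are Gaussian. Let $\mathcal R^{\rm eq}_{n_1,n_2}(\mathbf d)$ be the least risk of an equivariant estimator when the spectrum is $\mathbf d=(d_1,\dots,d_p)$. Let $\mathcal R^*_{n_1,n_2}(\mathbf d)$ be the minimax risk, among all estimators, over all pairs with this spectrum. In both definitions the estimator may depend on $\mathbf d$.

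**Theorem 3.** *Let the data be Gaussian and $2\le p\le N$.*

*(a) For every equivariant estimator there is an estimator with strictly smaller risk at every pair where the former has finite risk.*

*(b) For $\mathbf d\in K^p$,*

$$\mathcal R^{\rm eq}_{n_1+p,n_2}(\mathbf d)\le\mathcal R^*_{n_1,n_2}(\mathbf d)\le\mathcal R^{\rm eq}_{n_1,n_2}(\mathbf d)-g_p.$$

*(c) If $d_1=\dots=d_p$, then*

$$\mathcal R^{\rm eq}_{n_1,n_2}(\mathbf d)-\mathcal R^*_{n_1,n_2}(\mathbf d)=-\frac1p\sum_k\ln(1-c^2\lambda_k^2)\le(2-2\ln2)\,c^2.$$

Part (c) is a direct consequence of [6]. It shows that, for fixed $\kappa$, a uniform reduction of the risk cannot be of larger order than $g_p$. We do not claim that the constant in $g_p$ is sharp.

Optimality within the equivariant class can be replaced by optimality among all estimators. Let $\Theta_p$ be the set of pairs satisfying Assumption 3. For $\theta\in\Theta_p$, let $\mathcal R_p(\theta,\epsilon)$ be the minimax risk over the pairs in $\Theta_p$ whose spectral distribution is within $W_1$-distance $\epsilon$ of that of $\theta$.

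**Theorem 4.** *For Gaussian data under Assumption 2, there are estimators $\delta_p$ such that, for every $\epsilon>0$,*

$$\limsup_{p\to\infty}\sup_{\theta\in\Theta_p}\{\mathrm E_\theta L(\delta_p)-\mathcal R_p(\theta,\epsilon)\}\le0.$$

This is an existence statement. We have no algorithm for $\delta_p$ and no general formula for the minimax risk.

#### 4.4.3. The range of the dimension

**Theorem 5.** *Let the data be Gaussian and $p>N$. Then $\mathcal R^*_{n_1,n_2}(\mathbf d)=\infty$ for every $\mathbf d$. Moreover, every estimator of the spectrum satisfies*

$$\sup_{\theta\in\Theta_p}\mathrm E_\theta\,\frac1p\sum_k|\hat d_k-d_k|\ge\frac12\Big(1-\frac Np\Big)\Big(\kappa-\frac1\kappa\Big).$$

So the condition $\gamma<1$ cannot be relaxed, except possibly at the boundary $\gamma=1$, which we leave open.

## Appendix A. Proofs of the results in Section 2

### A.1. Proof of Lemma 1

*Upper bound.* With probability at least $1-CN^{-6/5}$, no entry of $X_i$ exceeds $N^{2/5}$ in modulus. Let $X$ be $X_i$ with the larger entries set to 0. Then $\|\mathrm EX\|=o(1)$.

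By [7], a centered matrix with independent entries, bounded fourth moments and at most $N$ rows and columns has expected norm at most $C\sqrt N$. Hence $\mathrm E\|X\|\le C\sqrt N$. Talagrand's inequality for convex Lipschitz functions [16] gives

$$\Pr(\|X\|>\mathrm E\|X\|+\sqrt N)\le C\exp(-N^{1/5}/C).$$

So the event $\mathcal B=\{\max_i\|X_i\|\le C_0\sqrt N\}$ fails with summable probability, and $V\preceq CI$ on $\mathcal B$.

*Lower bound.* We use the decomposition of the sphere in [14], applied to each sample. Delete column $j$, and write $X_i$ and $Z$ for what remains of $X_i$ and $(Z_1,Z_2)$. Call a unit vector *compressible* if its coordinates other than the $\lfloor\delta p\rfloor$ largest in modulus have norm at most $\delta$.

For a unit vector $u$ and a column $x$ of $X_i$, the Paley–Zygmund inequality gives $\Pr(|x^\top u|\ge1/2)\ge1/C$. Hence $\Pr(\|X_i^\top u\|\le\epsilon_0\sqrt N)\le e^{-\epsilon_0N}$ for some $\epsilon_0>0$. The compressible vectors lie within $3\delta$ of a set of at most $\binom p{\lfloor\delta p\rfloor}(3/\delta)^{\delta p}$ unit vectors. Fix $\delta$ so small that this number is at most $e^{\epsilon_0N/2}$ and $3\delta C_0\le\epsilon_0/2$. On $\mathcal B$, outside an event of exponentially small probability, $\|X_i^\top u\|\ge\epsilon_0\sqrt N/2$ for all compressible $u$.

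Let $\mathcal I$ be the set of unit vectors $v$ for which neither $M_i^\top v/\|M_i^\top v\|$ is compressible. The previous step gives $\|Z^\top v\|\ge\epsilon_0\sqrt{N/\kappa}/2$ for unit $v\notin\mathcal I$.

For a unit vector that is not compressible, the remaining coordinates have norm greater than $\delta$ and modulus at most $(\delta p)^{-1/2}$. Apply the Berry–Esseen theorem to them, conditionally on the others. For $v\in\mathcal I$, fixed $\epsilon$ and large $p$, each coordinate of $Z^\top v$ then lies in $[-\epsilon,\epsilon]$ with probability at most $C_1\epsilon$, where $C_1$ does not depend on $\epsilon$.

Fix $\beta>0$ with $p\le(1-3\beta)N$ for large $p$. If $\|Z^\top v\|\le\epsilon\sqrt{\beta N}$, at least $(1-2\beta)N$ of these independent coordinates lie in $[-\epsilon,\epsilon]$. This has probability at most $2^N(C_1\epsilon)^{(1-2\beta)N}$.

On $\mathcal B$ we have $\|Z\|\le C_2\sqrt N$. Take an $r$-net in $\mathcal I$ with $r=\epsilon\sqrt\beta/(2C_2)$ and at most $(3/r)^p$ points. The union bound over the net is at most $(C_3\epsilon^\beta)^N$, which is exponentially small for small $\epsilon$. Outside this event, $\|Z^\top v\|\ge\epsilon\sqrt{\beta N}/2$ on $\mathcal I$. A union bound over $j$ and the Borel–Cantelli lemma finish the proof. □

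### A.2. Proof of Lemma 2

Lemma B.26 of [2] gives $\mathrm E|x^\top Bx-\operatorname{tr}B|^4\le Cp^2\|B\|^4$ for a column $x$ of $X_i$ and nonrandom $B$. Thus $\mathrm E\varepsilon_j^4\le Cp^{-2}$. By Jensen's inequality the same bound holds for an average. The average therefore exceeds $p^{-1/5}$ with probability at most $Cp^{-6/5}$, which is summable. □

### A.3. Proof of Lemma 3

Write $\Omega=\Sigma_2^{-1}$. For $j\in I_2$, the resolvent identity gives

$$R_t=R_t^{(j)}-tR_t^{(j)}y_jy_j^\top R_t,\qquad R_ty_j=\omega_jR_t^{(j)}y_j,\qquad\omega_j=1-ty_j^\top R_ty_j.$$

Also, $N^{-1}\sum_{j\in I_2}\omega_j=w_2-\langle\sigma_t\rangle=w_2-c+s_t$. Put

$$Y=GF\sigma_{t'}G^\top=V_2-(V_1-V_1R_{t'}V_1)/t'.$$

Then

$$Y=Y^{(j)}+y_jy_j^\top-V_1R_{t'}^{(j)}y_jy_j^\top R_{t'}V_1.\tag{8}$$

By Lemma 1 and simultaneous diagonalization, $R_t,R_{t'},Y$, their leave-one-out versions and $\omega_j$ are $O(q)$, and $\|y_j\|\le C$. Removing $y_j$ changes each of these matrices by rank at most two. We define $\varepsilon$ from the four choices

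$$B_j=\Omega,\quad\Omega V_1R_t^{(j)},\quad\Omega V_1R_{t'}^{(j)},\quad\Omega Y^{(j)}\Omega V_1R_t^{(j)}.$$

Now

$$\langle U\rho_t\rangle=\langle\Omega V_1R_tV_2\rangle=\frac1N\sum_{j\in I_2}\omega_j\,y_j^\top\Omega V_1R_t^{(j)}y_j.$$

Replacing the quadratic form by $\langle V_1R_t^{(j)}\rangle=s_t+O(q/p)$ proves (2).

Next, $\langle U\sigma_{t'}U\rho_t\rangle=N^{-1}\sum_{j\in I_2}y_j^\top\Omega Y\Omega V_1R_ty_j$. Inserting (8) gives three terms. Up to $O(q^3\varepsilon)$, they are

$$\frac1N\sum_j\omega_j\,y_j^\top\Omega Y^{(j)}\Omega V_1R_t^{(j)}y_j\approx(w_2-c+s_t)\langle Y\Omega V_1R_t\rangle,$$

$$\frac1N\sum_j(y_j^\top\Omega y_j)(y_j^\top\Omega V_1R_ty_j)\approx c\langle U\rho_t\rangle,$$

$$-\frac1N\sum_j(y_j^\top\Omega V_1R_{t'}^{(j)}y_j)(y_j^\top R_{t'}V_1\Omega V_1R_ty_j)\approx-s_{t'}\langle R_{t'}V_1\Omega V_1R_tV_2\rangle.$$

By diagonalization, $\langle Y\Omega V_1R_t\rangle=\langle U\sigma_{t'}\rho_t\rangle$ and

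$$\langle R_{t'}V_1\Omega V_1R_tV_2\rangle=\langle U\rho_{t'}\rho_t\rangle=\langle U\rho_t\rangle-\langle U\sigma_{t'}\rho_t\rangle.$$

Adding the three terms proves (3). □

## Appendix B. Proof of the result in Section 3

Fix a rational $t\in[1,2]$. Put $t_j=1$ on $I_1$ and $t_j=t$ on $I_2$, and let

$$\omega_j=1-t_jy_j^\top R_ty_j=(1+t_jy_j^\top R_t^{(j)}y_j)^{-1}.$$

Then $R_ty_j=\omega_jR_t^{(j)}y_j$, and $1/C\le\omega_j\le1$ by Lemma 1. The sums $m_i=N^{-1}\sum_{j\in I_i}\omega_j$ equal $m_1=w_1-s_t$ and $m_2=w_2-c+s_t$. So $\vartheta_t=tm_2/m_1\in[1/C,C]$.

For nonrandom $B$ of bounded norm, Lemma 2 gives

$$\langle B\rangle=\frac1N\sum_jt_j\omega_j\,y_j^\top BR_t^{(j)}y_j=m_1\langle BR_t(I+\vartheta_t\Sigma_2)\rangle+o(1).$$

Apply this to $B=(I+\vartheta\Sigma_2)^{-1}$ for all rational $\vartheta>0$. Both sides are uniformly Lipschitz in $\vartheta$, so we may take $\vartheta=\vartheta_t$. Then $\langle B\rangle=m_1\langle R_t\rangle+o(1)$. In the same way,

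$$s_t=N^{-1}\sum_{j\in I_1}y_j^\top R_ty_j=m_1\langle R_t\rangle+o(1).$$

Therefore $c\int(1+\vartheta_tx)^{-1}dD_p(x)=s_t+o(1)$. Since $s_t$ and $\vartheta_t$ are uniformly Lipschitz on $[1,2]$, this holds uniformly in $t$. Hence $\Delta(D_p)\to0$, and so $\Delta(\hat D)\to0$, almost surely.

Fix an outcome for which these statements hold. Take any subsequence along which $D_p$ and $\hat D$ converge weakly and $s_t$ converges uniformly, to $s(t)$ say. Let $\vartheta(t)$ be the limit of $\vartheta_t$. Both limiting distributions satisfy

$$\gamma\int\frac{d\mu(x)}{1+\vartheta(t)x}=s(t),\qquad1\le t\le2.$$

If $\vartheta(t)$ were constant, this equation would make $s(t)$ constant. By the definition of $\vartheta_t$, the function $\vartheta(t)$ would then be a positive multiple of $t$, a contradiction. So its range is a nondegenerate interval.

By analytic continuation, the two limits have the same transform $\int(1+\vartheta x)^{-1}d\mu(x)$ near $\vartheta=0$. They have the same moments and thus coincide. Compactness gives $W_1(\hat D,D_p)\to0$. The inequality in Theorem 1 follows from $W_1(\hat D,D_p)=\int_0^1|\hat D^{-1}-D_p^{-1}|$. □

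## Appendix C. Proofs of the results in Section 4

### C.1. Proof of Proposition 1

All statements hold almost surely for large $p$. By Lemma 1, $a_k,b_k\in[1/C,C]$ and $\|U\|\le C$. By (5), it suffices to prove

$$\sum_k(|\hat a_k-\bar a_k|+|\hat b_k-\bar b_k|)=o(p).\tag{9}$$

*Step 1: a mean square bound.* Let $z=x+\mathrm i\eta$, $t=1-1/z$ and $t'=\bar t$. The entries of $\rho_t$ and $\sigma_{\bar t}$ are

$$\frac{z(1-f_k)}{z-f_k}\quad\text{and}\quad\frac{(\bar z-1)f_k}{\bar z-f_k}.$$

Write $s(z)=s_t$ and $u=u(x)=w_2-c+2\operatorname{Re}s(z)$. For $|x|\le2$ we have $q\le6/\eta$ and $|u|\le C/\eta$. By Lemma 2, the error $\varepsilon=\varepsilon(x)$ of Lemma 3 satisfies $\int_{-2}^2\varepsilon\,dx\le Cp^{-1/5}$.

Subtracting (2) from its conjugate gives $\langle(U-uI)(\rho_{\bar t}-\rho_t)\rangle=O(\eta^{-2}\varepsilon)$. Moreover,

$$\sigma_{\bar t}\rho_t=\frac{\bar t}{t-\bar t}(\rho_{\bar t}-\rho_t),\qquad\Big|\frac{\bar t}{t-\bar t}\Big|=\frac{|z||z-1|}{2\eta}.$$

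Hence $u\langle(U-uI)\sigma_{\bar t}\rho_t\rangle=O(\eta^{-4}\varepsilon)$. Subtracting this from (3) yields

$$\langle(U-uI)\sigma_{\bar t}(U-uI)\rho_t\rangle=\langle\sigma_{\bar t}\rangle\langle U\rho_t\rangle+O(\eta^{-4}\varepsilon).$$

Divide by $z(\bar z-1)$, whose modulus is at least $\eta/2$. For $|x|\le2$ we get

$$\frac1N\sum_{k,l}\frac{(U-uI)_{kl}^2f_k(1-f_l)}{(\bar z-f_k)(z-f_l)}=\frac1{N^2}\sum_{k,l}\frac{U_{ll}f_k(1-f_l)}{(\bar z-f_k)(z-f_l)}+O(\eta^{-5}\varepsilon).\tag{10}$$

For $|x|>2$, both $s(z)$ and $u$ are bounded, so both sums are $O(x^{-2})$.

Multiply (10) by $\eta/\pi$, integrate over $x\in\mathbb R$ and take real parts. By residues,

$$\operatorname{Re}\frac\eta\pi\int\frac{dx}{(\bar z-f_k)(z-f_l)}=\frac{4\eta^2}{(f_k-f_l)^2+4\eta^2}=:\chi_{kl}.$$

For $k\neq l$, $(U-uI)_{kl}$ does not depend on $x$. These terms on the left are therefore nonnegative and may be dropped.

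The diagonal terms carry the Poisson kernel $P_\eta(x-f_k)=\eta/(\pi|z-f_k|^2)$. Since $s$ is bounded and analytic on $\operatorname{Im}z\ge\eta$,

$$\int P_\eta(x-f_k)s(x+\mathrm i\eta)\,dx=s(f_k+2\mathrm i\eta).\tag{11}$$

In particular, $\int P_\eta(x-f_k)u(x)\,dx=\hat u_k$. As $U_{kk}=f_kb_k$, Jensen's inequality gives

$$\frac1N\sum_kf_k(1-f_k)(f_kb_k-\hat u_k)^2\le\frac C{N^2}\sum_{k,l}f_k(1-f_l)\chi_{kl}+C\eta+C\eta^{-4}p^{-1/5}.$$

It remains to bound the double sum. We have $f_k(1-f_l)\chi_{kl}\le f_l(1-f_l)\chi_{kl}+\eta$, and

$$\frac1N\sum_lf_l(1-f_l)\chi_{kl}=2\eta\,|\operatorname{Im}s(f_k+2\mathrm i\eta)|.$$

For $|x|\le2$, (2) gives $|s|^2\le|s|+C/\eta+C\eta^{-2}\varepsilon$, whence $|s|\le C\eta^{-1/2}+C\eta^{-2}\varepsilon$. By (11) and $\eta P_\eta\le1$, the last display is at most $C\eta^{1/2}+C\eta^{-2}p^{-1/5}$. We conclude that

$$\frac1p\sum_kf_k(1-f_k)(f_kb_k-\hat u_k)^2\le C(\eta^{1/2}+\eta^{-4}p^{-1/5})\to0.\tag{12}$$

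Exchanging the samples turns $f_k$ into $1-f_k$ and $\hat u_k$ into $1-\hat u_k$. So (12) also holds with $(1-f_k)a_k-(1-\hat u_k)$ in place of $f_kb_k-\hat u_k$.

*Step 2: the indices in $J$.* By the min–max principle, $f_k$ is at least $1/C$ times the $k$th smallest eigenvalue of $X_2X_2^\top/n_2$. The spectral distribution of this matrix converges almost surely to the Marčenko–Pastur law [2, Theorem 3.10], whose only possible atom is $(1-1/c_2)_+$ at 0. Since $|J_0|\ge(p-n_2)_+$, it follows that

$$|J_0|=(p-n_2)_++o(p),\qquad\lim_{\delta\to0}\limsup_{p\to\infty}p^{-1}|\{k:0<f_k<\delta\}|=0.\tag{13}$$

The analogous statements hold at 1.

For $k\in J$, put

$$e_k=|f_kb_k-\hat u_k|+|(1-f_k)a_k-(1-\hat u_k)|,\qquad u_k^\circ=\frac{f_kb_k}{f_kb_k+(1-f_k)a_k}.$$

The denominator is within $e_k$ of 1. So $u_k^\circ$ is within $e_k$ of $f_kb_k$, and $1-u_k^\circ$ is within $e_k$ of $(1-f_k)a_k$. Because $a_k/b_k\in K$, the point $u_k^\circ$ belongs to the interval defining $\check u_k$. Therefore $|\check u_k-u_k^\circ|\le|\hat u_k-u_k^\circ|\le2e_k$.

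For $\delta\le f_k\le1-\delta$, this gives $|\hat a_k-a_k|+|\hat b_k-b_k|\le6e_k/\delta$. With (12), (13) and boundedness, the part of (9) over $J$ is $o(p)$.

*Step 3: the blocks $J_0$ and $J_1$.* Let $t$ be a positive integer. Apply (2) at $1/t$ with the samples exchanged:

$$\frac1N\sum_k(1-f_k)a_k(\sigma_t)_{kk}=(c-s_t)(w_1-s_t)+o(1).$$

By Lemma 2, $N^{-1}\sum_k(1-f_k)a_k=\langle\Sigma_1^{-1}V_1\rangle=cw_1+o(1)$. Subtracting,

$$\frac1N\sum_k(1-f_k)a_k(\rho_t)_{kk}=s_t(c+w_1-s_t)+o(1).$$

Let $p\to\infty$ and then $t\to\infty$. The entries of $\rho_t$ lie in $[0,1]$, equal 1 on $J_0$, and are at most $1/(t\delta)$ where $f_k\ge\delta$. By (13), the left side approaches $N^{-1}\sum_{J_0}a_k$, and $s_t$ approaches $(c-w_2)_+$. At that value the right side also equals $(c-w_2)_+$. Thus $\sum_{J_0}(a_k-1)=o(p)$. By symmetry, $\sum_{J_1}(b_k-1)=o(p)$.

Lemma 2 and Theorem 1 give

$$\sum_kb_k=\operatorname{tr}(\Sigma_2^{-1}V)=p\Big\{w_2+w_1\int x^{-1}d\hat D(x)\Big\}+o(p).$$

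So the first expression in (6) differs from the value of $\bar b_k$ on $J_0$ by $o(p)/|J_0|$. Since $\bar b_k/\bar a_k\in K$, the distance from $\bar b_k$ to $K$ is at most $\kappa|\bar a_k-1|=o(p)/|J_0|$. Projection onto $K$ therefore preserves this accuracy. The block $J_1$ is treated in the same way, and (9) follows. □

### C.2. Proof of Theorem 2

From (1) and (7),

$$L(\tilde\Sigma_1,\tilde\Sigma_2)-L(\hat\Sigma_1,\hat\Sigma_2)=-\Gamma(\hat\tau)-\hat\tau\mathcal E,\qquad\mathcal E=\frac1p\sum_i\operatorname{tr}(\Sigma_i^{-1}AV_i)-c\zeta.\tag{14}$$

By Proposition 1 and (5), it suffices to show that $\Gamma(\hat\tau)\ge g_p$ and $\mathcal E\to0$.

*Step 1: the gain.* This step uses only balance and $\hat a_k,\hat b_k\le\kappa$. The matrix $G^{-1}T$ is orthogonal. Hence $A_0=G^{-1}AG$ is symmetric, with

$$\operatorname{tr}A_0=0,\qquad\|A_0\|\le1,\qquad\|A_0\|_F^2=p\zeta.$$

Let $\hat{\mathsf a}=\operatorname{diag}(\hat a_k)$ and $\hat{\mathsf b}=\operatorname{diag}(\hat b_k)$. Then $H_1$ and $H_2$ are orthogonally similar to the symmetric parts of

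$$\hat{\mathsf a}^{1/2}A_0(I-F)\hat{\mathsf a}^{1/2}\quad\text{and}\quad\hat{\mathsf b}^{1/2}A_0F\hat{\mathsf b}^{1/2}.$$

Balance says that $(I-F)\hat{\mathsf a}+F\hat{\mathsf b}=I$, which implies $(I-F)^2\hat{\mathsf a}+F^2\hat{\mathsf b}\preceq I$. Consequently,

$$\operatorname{tr}H_1+\operatorname{tr}H_2=0,\qquad\|H_i\|\le\sqrt\kappa,\qquad\|H_1\|_F^2+\|H_2\|_F^2\le\kappa p\zeta.\tag{15}$$

For $|x|<1$ we have $\ln(1-x)\ge-x-x^2/\{2(1-|x|)\}$. Thus, for $0\le\tau<\kappa^{-1/2}$,

$$\Gamma(\tau)\ge\zeta\Big\{\tau c-\frac{\tau^2\kappa}{2(1-\tau\sqrt\kappa)}\Big\}.$$

At $\tau=c/(\kappa+c\sqrt\kappa)\le1$ the right side equals $g_p$.

*Step 2: the error.* Let $E_k$ consist of the first $k$ columns of $I$, and put $Q_k=E_k(E_k^\top VE_k)^{-1}E_k^\top$. Since $T$ is lower triangular, $VQ_k=TE_kE_k^\top T^{-1}$. Therefore

$$A=\frac2p\sum_{k=1}^{p-1}VQ_k-\frac{p-1}pVQ_p.\tag{16}$$

Put $h_j=y_j^\top Q_ky_j\in[0,1]$. Then $\sum_jh_j=k$ and $Q_ky_j=(1-h_j)Q_k^{(j)}y_j$. It follows that

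$$\sum_i\operatorname{tr}(\Sigma_i^{-1}VQ_kV_i)=\sum_j\big\{(1-h_j)\,y_j^\top\Sigma_{i(j)}^{-1}V^{(j)}Q_k^{(j)}y_j+h_j\,y_j^\top\Sigma_{i(j)}^{-1}y_j\big\}.$$

By Lemma 1, the matrices in these quadratic forms are bounded. The corresponding normalized traces in Lemma 2 are exactly $k/N$ and $p/N$. Replacing the forms by these values gives $k(N+p-k)/N$.

The coefficients in (16) are nonrandom, and their moduli sum to at most 3. By Lemma 2, averaged over $j$ and $k$, the total replacement error is $o(p)$. The increments of $k(N+p-k)$ are $N+p+1-2k=N+p\lambda_k$, so

$$\sum_i\operatorname{tr}(\Sigma_i^{-1}AV_i)=\frac1N\sum_k\lambda_k(N+p\lambda_k)+o(p)=pc\zeta+o(p).$$

Hence $\mathcal E\to0$ almost surely. □

### C.3. Proof of Theorem 3

Let $\mathcal V$ be the row space of $Z=(Z_1,Z_2)$. Choose, as a measurable function of $\mathcal V$, a matrix $P=(P_1,P_2)$ whose orthonormal rows span $\mathcal V$ and for which $P_2P_2^\top=F$. Then $Z=\sqrt NGP$. We also have $Z=\sqrt NTO$, where $O=(O_1,O_2)$ has orthonormal rows. By [13, Theorem 2.1.13], with invariant measures $dO$ and $d\mathcal V$,

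$$dZ\propto\prod_kT_{kk}^{N-k}\,dT\,dO\propto|\det G|^{N-p}\,dG\,d\mathcal V.$$

*Step 1: balance.* Given $\mathcal V$, the density of $G$ is proportional to

$$|\det G|^{N-p}\exp\Big[-\frac N2\sum_k\{(1-f_k)a_k+f_kb_k\}\Big].$$

Polar coordinates in column $k$ show that $N\{(1-f_k)a_k+f_kb_k\}$ is conditionally $\chi^2_N$. Thus

$$\mathrm E\{(1-f_k)a_k+f_kb_k\mid\mathcal V\}=1.\tag{17}$$

Any equivariant function of $Z$ has the form $GB_i(\mathcal V)G^\top$. Its conditional risk is least when $B_i^{-1}=\mathrm E(G^\top\Sigma_i^{-1}G\mid\mathcal V)$. The density above depends on $\mathcal V$ only through $F$, and is invariant under right multiplication by orthogonal matrices commuting with $F$.

The best equivariant rule is therefore (4) with $1/\psi_k=\mathrm E(a_k\mid F)$ and $1/\phi_k=\mathrm E(b_k\mid F)$. A linear change of variables shows that it depends on the parameters only through $\mathbf d$. It is balanced by (17). If $\mathbf d\in K^p$, then $\phi_k/\psi_k\in K$, and balance gives $1/\psi_k,1/\phi_k\le\kappa$. Its risk is at most that of $(V,V)$, which is finite.

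*Step 2: the correction.* Given $O$, the density of $T$ is proportional to

$$\prod_kT_{kk}^{N-k}\exp\Big\{-\frac N2\sum_i\operatorname{tr}(\Sigma_i^{-1}TO_iO_i^\top T^\top)\Big\}.$$

Substitute $Te^{\epsilon\Lambda}$ for $T$ in its integral and differentiate at $\epsilon=0$. Column $k$ of $T$ has $p-k+1$ free entries, so

$$N\,\mathrm E\Big\{\sum_i\operatorname{tr}(\Sigma_i^{-1}AV_i)\,\Big|\,O\Big\}=\sum_k\lambda_k(N+p+1-2k)=p^2\zeta.$$

That is, $\mathrm E(\mathcal E\mid O)=0$. When (7) is applied to any equivariant estimator, $\Gamma$ and $\hat\tau$ are functions of $O$. By (14), the correction lowers the risk by exactly $\mathrm E\,\Gamma(\hat\tau)$.

*Part (a).* Replace $(\psi_k,\phi_k)$ by $(\psi_k+x_k(1-f_k),\phi_k+x_kf_k)$, where $x_k$ minimizes

$$x-\ln\{\psi_k+x(1-f_k)\}-\ln(\phi_k+xf_k).$$

By (17) the risk does not increase. The first order condition says that the new estimator is balanced. The trace identity in (15), which uses balance alone, gives $\Gamma'(0)=c\zeta>0$. So the correction lowers the risk strictly.

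*Part (b).* For the upper bound, correct the best equivariant rule and use Step 1 of C.2.

For the lower bound, let $\delta=(\delta_1,\delta_2)$ be any estimator, and let the columns of $B$ be $p$ further observations from the first population. The rule $B\delta_i(B^{-1}Z)B^\top$ is an equivariant function of the enlarged sample. Given $B$, its risk is that of $\delta$ at another pair with spectrum $\mathbf d$. So its risk is at most the maximum risk of $\delta$ over such pairs.

*Part (c).* After rescaling the second sample, we have $\Sigma_1=\Sigma_2$ and $N$ iid observations. Then $a_k=b_k$, and by (17) the best equivariant rule is $(V,V)$. Its risk is

$$\frac2p\sum_k(\ln N-\mathrm E\ln\chi^2_{N-k+1}).$$

By [6], the minimax risk is the same expression with $\ln(N+p+1-2k)$ in place of $\ln N$. The difference is $-2p^{-1}\sum_k\ln(1+c\lambda_k)$. This equals the stated sum because the $\lambda_k$ are symmetric about 0.

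Finally, the $\lambda_k$ are the midpoints of $p$ equal subintervals of $[-1,1]$. By convexity, the difference is at most $-c^2\int_0^1\ln(1-x^2)\,dx=(2-2\ln2)c^2$. □

### C.4. Proof of Theorem 4

Lemma 1 and Theorem 1 hold along every sequence of parameters. Hence, uniformly on $\Theta_p$, $W_1(\hat D,D_p)\to0$ in probability, and the event $\mathcal G=\{V/C\preceq\Sigma_i\preceq CV,\ i=1,2\}$ has probability tending to 1.

*Clipping.* Given an estimator $\delta$, clip the eigenvalues $l_k$ of each $V^{-1/2}\delta_iV^{-1/2}$ to $[1/C,C]$. Up to a constant, $pL$ is a sum of terms $l_k\alpha_k-\ln l_k$, where $\alpha_k\in[1/C,C]$ on $\mathcal G$. So clipping does not increase the loss on $\mathcal G$.

Every clipped estimator has loss at most

$$C\{1+p^{-1}\operatorname{tr}(\Sigma_1^{-1}V)+p^{-1}|\ln\det(\Sigma_1^{-1}V)|\}.$$

This bound has uniformly bounded second moment. For the trace this is immediate. For the determinant, take $\Sigma_1=I$ and $\Sigma_2$ diagonal, so that the rows of $Z$ are independent. Then $\det(NV)$ is the product of the squared distances of each row from the span of the preceding rows. Conditionally on those rows, the $k$th factor is a sum of $N-k+1\ge N/C$ independent $\chi^2_1$ variables with weights in $K$. The logarithm of this factor divided by $N$ has bounded second moment, as required.

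By the Cauchy–Schwarz inequality on $\mathcal G^c$, clipping raises any risk by at most $o(1)$, uniformly.

*Combining.* Fix $\epsilon$. The distributions on $K$ form a compact space under $W_1$. Take a finite continuous partition of unity $(\xi_m)$ on it, with supports of diameter at most $\epsilon$. Let $\delta^{(m)}$ be the clipped version of an estimator that is within $1/p$ of minimax on $\{\theta\in\Theta_p:\xi_m(D_p)>0\}$, or $(V,V)$ if this set is empty. Put $\delta=\sum_m\xi_m(\hat D)\delta^{(m)}$.

By convexity of the loss and the second moment bound, uniformly in $\theta$,

$$\mathrm E_\theta L(\delta)\le\sum_m\xi_m(D_p)\,\mathrm E_\theta L(\delta^{(m)})+o(1)\le\mathcal R_p(\theta,\epsilon)+o(1).$$

The last step holds because each parameter set with $\xi_m(D_p)>0$ lies in the $\epsilon$-neighborhood of $\theta$. Now let $\epsilon=\epsilon_p$ tend to 0 slowly enough that the error still vanishes. Since $\mathcal R_p(\theta,\epsilon)$ is nondecreasing in $\epsilon$, the theorem follows. □

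### C.5. Proof of Theorem 5

Split the eigenvalues into groups $\mathbf d'$ and $\mathbf d''$ of sizes $N$ and $p-N$. Let $Z'$ and $Z''$ be independent data matrices from the pairs $(I,\operatorname{diag}\mathbf d')$ and $(I,\operatorname{diag}\mathbf d'')$. Let $B$ be an independent $(p-N)\times N$ standard Gaussian matrix, and put

$$Z^\epsilon=\begin{pmatrix}Z'\\BZ'+\epsilon Z''\end{pmatrix}.$$

Given $B$, this is a Gaussian data matrix from a pair with spectrum $\mathbf d$.

The square matrix $Z'$ is almost surely invertible, so $BZ'$ has a density given $(Z',Z'')$. By continuity of translation in $L^1$, the law of $Z^\epsilon$ converges in total variation to that of $Z^0$ as $\epsilon\to0$. The limit does not involve $\mathbf d''$.

For a unit vector $e$, the vector $v=(-e^\top B,e^\top)^\top$ has $\|v\|\ge1$ and $v^\top\Sigma_1v=\epsilon^2$. For any estimator $\delta$, the largest eigenvalue of $\Sigma_1^{-1}\delta_1$ is therefore at least $\lambda_{\min}(\delta_1)/\epsilon^2$. The law of $\lambda_{\min}(\delta_1)$ converges to a law on $(0,\infty)$, so the loss tends to infinity in probability. The maximum risk is at least the risk averaged over $B$, and hence is infinite.

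For the second claim, take all entries of $\mathbf d'$ equal to 1, and all entries of $\mathbf d''$ equal either to $\kappa$ or to $1/\kappa$. The two ordered spectra are at normalized $L^1$ distance $(1-N/p)(\kappa-1/\kappa)$. The total variation distance between the two laws of the data tends to 0. Le Cam's two-point bound completes the proof. □
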